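# Strictly correlated electrons predict the charge gap: unscreened Coulomb interaction and fractional filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In second quantization, the strictly correlated electron (SCE) functional is piecewise linear, and its kinks predict insulators driven by repulsion. We prove that this prediction is correct at strong coupling, uniformly in the size of the system, in two settings. The first is a half-filled bipartite system with a positive definite interaction of arbitrary range. We bound its charge gap from below by the SCE gap of any finite-range interaction that is smaller in the semidefinite order, up to a factor close to one. For the unscreened Coulomb interaction it follows that the exact and SCE gaps differ by $O(\varepsilon^{1/4})$, where $\varepsilon$ is the hopping strength. The second setting is a generalized Wigner crystal of spinful electrons at fractional filling, with a finite-range interaction. We prove that it stays incompressible and charge ordered, and that its gap converges to the SCE gap. In both settings the one-particle density matrix decays exponentially. Nothing is assumed about the spin excitations, which may be gapless.

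## 1. Introduction

An insulating gap appears as a jump in the derivative of the ground-state energy with respect to the number of electrons [22]. When the jump is caused by repulsion rather than band structure, the usual approximations of density functional theory (DFT) miss it. The SCE functional [24] does produce such jumps [21], and this is one of the main reasons to study it.

Khoo, Lin, Lindsey and Ying [15] formulated the SCE functional on Fock space, for lattice Hamiltonians

$$
H=T+V(\hat n),\qquad T=\sum_{x,y\in\Lambda}\sum_{\sigma\in\{\uparrow,\downarrow\}}t_{xy}\,a^\dagger_{x\sigma}a_{y\sigma}. \tag{1.1}
$$

Here $V$ is a quadratic function of the occupation numbers, which they call a generalized Coulomb interaction. They identified the functional with a multi-marginal optimal transport problem, relaxed it to a semidefinite program, and gave numerical evidence that SCE becomes exact at strong coupling.

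For the total energy, the error made by dropping $T$ is at most $\varepsilon|\Lambda|$, where $\varepsilon$ measures the hopping. The gap, however, is a difference of order one between extensive energies, so this estimate says nothing about it in a large system. Perturbation theory for gapped ground states does not apply either, since at $T=0$ every singly occupied site carries a free spin. This paper asks whether SCE nevertheless gives the right gap.

**Contribution:**

1. *Interactions of arbitrary range.* At half filling, with real bipartite hopping, every interaction matrix $v\succeq\kappa I$ gives a charge gap of at least $\kappa-O(\varepsilon)$. No decay of $v$ is required. More generally, any positive semidefinite part of $v$ may be discarded before the SCE gap is computed (Theorem 4.1).

2. *Asymptotic exactness for the Coulomb interaction.* For $v_{xy}=1/|x-y|$, the exact gap converges to the SCE gap uniformly in the number and positions of the sites (Theorem 4.3). This covers Pariser–Parr–Pople models of alternant molecules and crystals with point-charge interactions.

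3. *Fractional filling.* In dimension $d\ge2$, a periodic SCE minimizer that satisfies a Peierls condition survives small hopping, together with its gap (Theorem 5.1). Examples are the quarter-filled extended Hubbard model and the triangular lattice with one electron per three sites. The latter is a standard model of the generalized Wigner crystals [14] observed in moiré materials [23].

All three follow from one criterion, Theorem 3.1, which turns energy bounds for isolated charge patterns into a gap.

**Related work:**

For the on-site interaction at half filling, the gap in one dimension was computed by Lieb and Wu [19] and studied within lattice DFT in [20]. The recent paper [1] proves an explicit gap for the strongly repulsive half-filled Hubbard model on any graph. It is the closest earlier result, and nothing new is claimed here for that case. To our knowledge, no gap uniform in the volume was known for a spinful Mott insulator with unscreened Coulomb interaction, or for the spin-degenerate crystals in item 3.

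Quantum Pirogov–Sinai theory treats finitely many classical ground states [2, 4], and degeneracies that are lifted by a classical effective interaction [5]. Free spins can be handled at intermediate temperatures [8]. These methods do not reach ground states governed by an isotropic Heisenberg exchange. Peierls arguments for symmetry breaking without a spectral gap are developed in [26].

Several of our tools are known. Lemma 4.2 is the ground-state form of the Gaussian domination of Kubo and Kishi [16], which rests on Lieb's spin reflection positivity [17]. Positive semidefinite interactions are mentioned in this context in [18]. Our way of using it is suggested by the dual problem of [15], where a positive semidefinite matrix is subtracted from the cost. The Markov process of Section 3 is related to fixed-node constructions [3, 12]. Space-time Peierls arguments go back to Ginibre [9], and the shifting of contour interiors to Dobrushin [6].

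**Organization:** Section 2 defines the gap. Section 3 proves the general criterion. Section 4 treats half filling and the Coulomb interaction, and Section 5 treats fractional filling. Section 6 gives examples, and Section 7 concludes.

## 2. Derivative discontinuity in second quantization

Let $\Lambda$ be a finite set of sites and $\hat n_x=\sum_\sigma a^\dagger_{x\sigma}a_{x\sigma}$. A *configuration* is an element $n\in\{0,1,2\}^\Lambda$. Every vector in Fock space decomposes as $\psi=\sum_n\psi_n$, where $\psi_n$ has occupations $n$. In (1.1), $t$ is Hermitian with zero diagonal, and

$$
\varepsilon:=\max_x\sum_y|t_{xy}|>0 .
$$

Let $E(N)$ be the lowest energy with $N$ electrons, and let $E_*=\min_NE(N)$. For a reference number $0<N_0<2|\Lambda|$, put

$$
\mu_+=\min_{N>N_0}\frac{E(N)-E(N_0)}{N-N_0},\qquad 
\mu_-=\max_{N<N_0}\frac{E(N_0)-E(N)}{N_0-N},\qquad 
\Delta=\mu_+-\mu_- .
$$

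We call $\Delta$ the *charge gap*. It is a lower bound for $E(N_0+1)+E(N_0-1)-2E(N_0)$. If $\Delta>0$, the system is incompressible: for $\mu_-<\mu<\mu_+$, every ground state of $H-\mu\hat N$ has exactly $N_0$ electrons.

Minimizing the exact Fock-space energy functional over densities of a given total mass yields the convex envelope of $E(\cdot)$. A positive $\Delta$ is the jump of its derivative at $N_0$. The same construction for the SCE functional amounts to setting $T=0$. We denote the resulting gap by $\Delta_{\rm sce}$.

For $X\subset\Lambda$, let $T_X$ be the sum of the hopping terms with at least one end in $X$. Then $\|T_X\|\le2\varepsilon|X|$. A state is *definite on $X$* if the occupations in $X$ have prescribed values. Each term of $T_X$ changes such an occupation, so $T_X$ has expectation zero in a state that is definite on $X$. Moreover, $H-T_X$ conserves the occupations in $X$. Decomposing a vector as $\xi=\sum_\zeta\xi_\zeta$ according to these occupations therefore gives

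$$
\langle\xi,H\xi\rangle\ \ge\ \sum_\zeta\langle\xi_\zeta,H\xi_\zeta\rangle-2\varepsilon|X|\,\|\xi\|^2 . \tag{2.1}
$$

To form partial traces and product states, we order the modes of $\Lambda\setminus X$ before those of $X$. Fock space is then a tensor product, and the fermion operators of $\Lambda\setminus X$ act only on the first factor.

## 3. From local energy bounds to a charge gap

In this section $V$ is an arbitrary real function of the configuration.

### 3.1. The criterion

A *block structure* consists of a finite graph $\mathcal B$ of degree at most $z$, whose vertices are called blocks, together with sets $S_x\subset\mathcal B$ for $x\in\Lambda$ and functions $\chi_B(n)\in\{0,1\}$, $Q_B(n)\in\mathbb R$. A block is *bad* if $\chi_B=1$, and $Q_B$ is its charge. We require:

* **(B1)** $Q_B(n)=0$ whenever $\chi_B(n)=0$, and $\sum_BQ_B(n)=\sum_xn_x-N_0$.
* **(B2)** $\chi_B$ and $Q_B$ depend only on those $n_x$ with $B\in S_x$. For each $B$ there are at most $b$ such sites.
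* **(B3)** Each $S_x$ is a clique, and so is $S_x\cup S_y$ whenever $t_{xy}\ne0$.

For $Y\subset\mathcal B$, write

$$
\chi_Y=\sum_{B\in Y}\chi_B,\qquad Q_Y=\sum_{B\in Y}Q_B,\qquad X_Y=\{x:S_x\cap Y\neq\emptyset\}.
$$

The occupations in $X_Y$ determine $\chi_Y$ and $Q_Y$, and $|X_Y|\le b|Y|$. Let $\mathcal A_Y$ be the set of configurations in which no block outside $Y$ and adjacent to $Y$ is bad.

We say that the *local cost condition* holds with constants $g,m_-,m_+>0$ if

$$
\langle\xi,H\xi\rangle\ \ge\ E_*+g\chi_Y+\mu Q_Y \tag{3.1}
$$

for every $Y$, every $\mu\in[-m_-,m_+]$, and every unit vector $\xi$ that is supported on $\mathcal A_Y$ and definite on $X_Y$.

**Theorem 3.1.** *For $0<\delta\le\frac12$ there is a constant $A=A(z,\delta)$ with the following property. If the local cost condition holds with $g\ge Ab\varepsilon$, then:*

1. *$E(N_0)=E_*$, $\mu_+\ge m_+$ and $\mu_-\le-m_-$.*
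2. *In every ground state, the probability that a given block lies in a connected set of at least $k\ge1$ bad blocks is at most $2\delta^k$.*
3. *In every ground state, $|\langle a^\dagger_{x\sigma}a_{y\sigma'}\rangle|\le A\,\delta^{\operatorname{dist}(S_x,S_y)}$, where the distance is taken in $\mathcal B$.*

For the proof, fix

$$
\alpha=2+\log\frac{z+2}{\delta},\qquad \lambda=e^{\alpha(z+1)},\qquad \tau=\frac{\alpha}{g},\qquad A=\max\{4\alpha\lambda,\,2\lambda^4\}.
$$

Then $4\lambda b\varepsilon\tau\le1$.

### 3.2. A classical process

Let $\psi$ be a normalized eigenvector of $H$ with eigenvalue $E$ and with $N_0+Q$ electrons. Put $\varphi(n)=\|\psi_n\|$ and $\Omega=\{n:\varphi(n)>0\}$. Thus $\varphi^2$ is the classical probability measure that SCE associates with $\psi$. We equip it with a dynamics.

For $n,n'\in\Omega$, let $J(n,n')=2|t_{xy}|$ if $n'=n+e_x-e_y$ with $x\ne y$, and let $J(n,n')=0$ otherwise. Define

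$$
r(n)=\sum_{n'}J(n,n')\frac{\varphi(n')}{\varphi(n)},\qquad K=\operatorname{diag}(r)-J .
$$

**Lemma 3.2.** *For every real function $f$ on $\Omega$, the vector $f\psi=\sum_nf(n)\psi_n$ satisfies*

$$
\langle f\psi,(H-E)f\psi\rangle\le\langle f\varphi,Kf\varphi\rangle_{\ell^2(\Omega)} .
$$

*Proof.* The real symmetric matrix $\operatorname{Re}\langle\psi_n,(H-E)\psi_{n'}\rangle$ has zero row sums. Hence the left side equals

$$
-\frac12\sum_{n\ne n'}\big(f(n)-f(n')\big)^2\operatorname{Re}\langle\psi_n,H\psi_{n'}\rangle .
$$

The right side equals $\frac12\sum_{n\neq n'}(f(n)-f(n'))^2J(n,n')\varphi(n)\varphi(n')$. For $n\ne n'$ we have $|\langle\psi_n,H\psi_{n'}\rangle|\le J(n,n')\varphi(n)\varphi(n')$. ∎

Let $n(s)$ be the Markov jump process with rates $J(n,n')\varphi(n')/\varphi(n)$, started from its reversible measure $\varphi^2$. Each jump moves one electron along a bond. Fix $\mu\in[-m_-,m_+]$ and put

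$$
\beta=E-E_*-\mu Q,\qquad F_Y=g\chi_Y+\mu(Q_Y-Q).
$$

For a path on a time interval of length $\tau$, define

$$
Z_Y=\mathbf 1\{\text{the path stays in }\mathcal A_Y\}\;\exp\Big(\int F_Y(n(s))\,ds\Big)\;\lambda^{\#\{\text{jumps along bonds with an end in }X_Y\}} .
$$

**Lemma 3.3.** *There is a symmetric matrix $G_Y$ on $\ell^2(\Omega)$, with $\|G_Y\|\le e^{\tau\beta+|Y|}$, such that for all $f$,*

$$
\mathbb E\big[Z_Yf(n(\tau))\mid n(0)=n\big]=\varphi(n)^{-1}\big(G_Y(\varphi f)\big)(n).
$$

*Proof.* Given its starting point, a path that visits $n^0,\dots,n^k$ has density

$$
\frac{\varphi(n^k)}{\varphi(n^0)}\,e^{-\int r(n(s))ds}\prod_{i=1}^kJ(n^{i-1},n^i)
$$

with respect to its jump times. Let $J_Y$ be the part of $J$ that comes from bonds with an end in $X_Y$. Let $K_Y$ be the compression of $K-F_Y-(\lambda-1)J_Y$ to $\ell^2(\Omega\cap\mathcal A_Y)$. The Dyson series gives the stated identity with $G_Y=e^{-\tau K_Y}$, extended by zero.

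Let $h=f\varphi$ be real and supported on $\Omega\cap\mathcal A_Y$. Lemma 3.2, followed by (2.1) with $X=X_Y$ and then (3.1), gives

$$
\langle h,Kh\rangle\ge\sum_n\big(E_*-E+g\chi_Y(n)+\mu Q_Y(n)-2b\varepsilon|Y|\big)h(n)^2 .
$$

The symmetric nonnegative matrix $J_Y$ has row sums at most $4b\varepsilon|Y|$. Hence $K_Y\ge-\beta-4\lambda b\varepsilon|Y|$, which gives the norm bound. ∎

### 3.3. Proof of Theorem 3.1

Divide time into intervals $I_j=[(j-1)\tau,j\tau]$. Almost surely no jump occurs at an endpoint. A *cell* is a pair $(B,j)$. Its neighbors are $(B,j\pm1)$ and the cells $(B',j)$ with $B'$ adjacent to $B$.

In a graph of degree at most $z+2$, at most $(e(z+2))^k$ connected sets of size $k$ contain a given vertex. By the choice of $\alpha$, every cell $c$ therefore satisfies

$$
\sum_{C\ni c,\ C\text{ connected},\ |C|=k}e^{-(\alpha-1)|C|}\le\delta^k . \tag{3.2}
$$

Call $(B,j)$ *marked* if $B$ is bad at some time in $I_j$, or if a jump along a bond $\{x,y\}$ with $B\in S_x\cup S_y$ occurs in $I_j$. Let $\mathcal Y$ be any union of connected components of the marked cells, and let $Y_j=\{B:(B,j)\in\mathcal Y\}$. We record three facts.

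*(a) The path stays in $\mathcal A_{Y_j}$ during $I_j$.* Indeed, the cells outside $\mathcal Y$ that are adjacent to it are unmarked.

*(b) The charge $Q_{Y_j}(n(s))$, for $s\in I_j$, depends on neither $s$ nor $j$.* A jump along $\{x,y\}$ conserves the total charge and changes $Q_B$ only on $S_x\cup S_y$. This clique is entirely marked, so it is either contained in $Y_j$ or disjoint from it. At time $j\tau$, a block with nonzero charge is bad. It is then marked in both layers $j$ and $j+1$, and so it belongs to both of $Y_j,Y_{j+1}$ or to neither.

*(c) If $k_j$ is the number of jumps in $I_j$ with an end in $X_{Y_j}$, then*

$$
\lambda^{k_j}\exp\Big(g\int_{I_j}\chi_{Y_j}(n(s))\,ds\Big)\ge e^{\alpha|Y_j|}.
$$

Each jump marks at most $z+1$ blocks. Any remaining block of $Y_j$ is bad throughout $I_j$, and contributes $g\tau=\alpha$ to the exponent.

*Part 1.* Let $\psi$ be a lowest eigenvector with $N_0+Q$ electrons, and use the layers $j=1,\dots,M$. Let $\mathcal Y^*$ be the union of the marked components that meet the first layer. Its first layer contains every block that is bad at time $0$. By (B1) and (b), its charge is $Q$ at all times.

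For a fixed set $\mathcal Y$, facts (a) and (c) now show that $\prod_jZ_{Y_j}\ge e^{\alpha|\mathcal Y|}$ on the event $\mathcal Y^*=\mathcal Y$. Here $Z_{Y_j}$ is evaluated on $I_j$. The Markov property and Lemma 3.3 give

$$
\mathbb P(\mathcal Y^*=\mathcal Y)\le e^{-\alpha|\mathcal Y|}\langle\varphi,G_{Y_1}\cdots G_{Y_M}\varphi\rangle\le e^{M\tau\beta}e^{-(\alpha-1)|\mathcal Y|}. \tag{3.3}
$$

To sum over $\mathcal Y$, assign to each component one of its cells in the first layer. By (3.2),

$$
1\le e^{M\tau\beta}\Big(1+\sum_{k\ge1}\delta^k\Big)^{|\mathcal B|}\le 2^{|\mathcal B|}e^{M\tau\beta}.
$$

Letting $M\to\infty$ gives $\beta\ge0$, and removes all dependence on the volume. Thus

$$
E(N_0+Q)\ge E_*+\mu Q\qquad\text{for all }Q\text{ and all }\mu\in[-m_-,m_+].
$$

In particular $E_*$ can be attained only at $Q=0$, and part 1 follows.

*Part 2.* Let $\psi$ be a ground state and take $\mu=0$, so that $\beta=0$. Use a single layer. As in (3.3), the marked component of $(B,1)$ equals a given set $C$ with probability at most $e^{-(\alpha-1)|C|}$. This component contains every connected set of blocks through $B$ that are bad at time $0$. Now sum (3.2) over sizes at least $k$.

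*Part 3.* Keep the same $\psi$ and $\mu$. We may assume that $S_x$ and $S_y$ are disjoint. Writing $n'=n+e_x-e_y$, we have

$$
|\langle\psi,a^\dagger_{x\sigma}a_{y\sigma'}\psi\rangle|\le\sum_{n:\ n,n'\in\Omega}\varphi(n)\varphi(n'). \tag{3.4}
$$

Define a measure on paths as follows. Choose $n$ with weight $\varphi(n)\varphi(n')$. Run the process backward from $n$ on $[-M\tau,0]$, and independently forward from $n'$ on $[0,M\tau]$. The total mass is the right side of (3.4).

Mark cells as before, and also mark $(S_x\cup S_y)\times\{0,1\}$. Let $C^*$ be the component containing $S_x\times\{0,1\}$. If it meets $S_y\times\{0,1\}$, then $|C^*|\ge\operatorname{dist}(S_x,S_y)$. Otherwise, the argument for (b) shows that its charge is constant on each side of time $0$ and increases by one at time $0$. The charge is then nonzero on one side, so $C^*$ meets all $M$ layers on that side. In either case,

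$$
|C^*|\ge\min\{M,\operatorname{dist}(S_x,S_y)\}.
$$

The estimate (3.3) changes in two ways. First, the operator that implements $n\mapsto n'$ is inserted between the layers $0$ and $1$. It has norm at most one. Second, at most $4(z+1)$ additional cells are marked, which costs a factor $\lambda^4$ in (c). Hence the event $C^*=C$ has measure at most $\lambda^4e^{-(\alpha-1)|C|}$. Summing with (3.2) and letting $M\to\infty$ bounds (3.4) by $2\lambda^4\delta^{\operatorname{dist}(S_x,S_y)}$. ∎

## 4. Lower bound via semidefinite comparison

### 4.1. Interactions of arbitrary range

Let $\Lambda\subset\mathbb R^d$ be finite, with mutual distances at least $1$. Assume that $t$ is real and *bipartite*: there are signs $s_x=\pm1$ such that $t_{xy}=0$ whenever $s_x=s_y$. For a real symmetric matrix $v$, consider

$$
H=T+\tfrac12\,\hat q^\top v\,\hat q,\qquad \hat q_x=\hat n_x-1,\qquad N_0=|\Lambda|. \tag{4.1}
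$$

The shift by one represents a fixed ion of unit charge at each site. The transformation $a_{x\sigma}\mapsto s_xa^\dagger_{x\sigma}$ preserves $H$ and reverses $\hat q$. Hence $\mu_+=-\mu_-=\Delta/2$. The SCE gap is

$$
\Delta_{\rm sce}(v)=\min\Big\{\frac{q^\top vq}{|\sum_xq_x|}:\ q\in\{-1,0,1\}^\Lambda,\ \sum_xq_x\ne0\Big\}.
$$

A matrix has *range* $R$ if its entries vanish for $|x-y|>R$.

**Theorem 4.1.** *There are constants $C,c>0$, depending only on $d$, with the following property. Suppose that*

$$
v\succeq u\succeq\kappa I,\qquad\kappa>0,
$$

*where $u$ is real symmetric and both $u$ and $t$ have range $R\ge1$. If $CR^d\varepsilon<\kappa$, then*

$$
\Big(1-\frac{CR^d\varepsilon}{\kappa}\Big)\Delta_{\rm sce}(u)\ \le\ \Delta\ \le\ \Big(1+\frac{4\varepsilon}{\kappa}\Big)\Delta_{\rm sce}(v), \tag{4.2}
$$

*and every ground state satisfies $|\langle a^\dagger_{x\sigma}a_{y\sigma'}\rangle|\le Ce^{-c|x-y|/R}$. In particular, the choice $u=\kappa I$ gives $\Delta\ge\kappa-CR^d\varepsilon$.*

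There is no hypothesis on the range or size of $v-u$. The difficulty is that distant charges can create an arbitrarily large potential, so removing a given charge need not lower the energy. The following lemma avoids any estimate of that potential. It is essentially due to Kubo and Kishi [16], and we include the proof.

**Lemma 4.2.** *If $v=\sum_kf_kf_k^\top$ with real vectors $f_k$, then for all real numbers $c_k$,*

$$
T+\tfrac12\sum_k(f_k\cdot\hat q-c_k)^2\ \ge\ E_* .
$$

*Proof.* Put $b_x=s_xa^\dagger_{x\downarrow}$. The down-spin hopping becomes $\sum t_{xy}b_x^\dagger b_y$, and $\hat q_x=a^\dagger_{x\uparrow}a_{x\uparrow}-b_x^\dagger b_x$. Identify Fock space with the tensor square of the spinless Fock space, and its vectors with square matrices $\Psi$ under the Hilbert–Schmidt norm. There are real symmetric matrices $T_0$ and $W_k$ such that $T$ acts as $T_0\Psi+\Psi T_0$, and $f_k\cdot\hat q$ acts as $W_k\Psi-\Psi W_k$. For $\|\Psi\|=1$, the expectation to be bounded is

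$$
\operatorname{Tr}T_0(\Psi\Psi^*+\Psi^*\Psi)+\tfrac12\sum_k\|(W_k-c_k)\Psi-\Psi W_k\|^2 . \tag{4.3}
$$

Take a singular value decomposition $\Psi=\sum_i\sigma_i|l_i\rangle\langle r_i|$. Let $\Psi_L=(\Psi\Psi^*)^{1/2}$ and $\Psi_R=(\Psi^*\Psi)^{1/2}$, which both have norm one. For Hermitian $W',W$,

$$
2|\operatorname{Tr}\Psi^*W'\Psi W|
\le\sum_{i,j}\sigma_i\sigma_j\big(|\langle l_i,W'l_j\rangle|^2+|\langle r_j,Wr_i\rangle|^2\big)
=\operatorname{Tr}(\Psi_LW')^2+\operatorname{Tr}(\Psi_RW)^2 .
$$

Expanding the squares gives

$$
\|W'\Psi-\Psi W\|^2\ge\tfrac12\|[W',\Psi_L]\|^2+\tfrac12\|[W,\Psi_R]\|^2 .
$$

The constants $c_k$ drop out of the commutators. So (4.3) is at least $\frac12\langle\Psi_L,H\Psi_L\rangle+\frac12\langle\Psi_R,H\Psi_R\rangle\ge E_*$. ∎

*Proof of Theorem 4.1.* Partition $\mathbb R^d$ by a grid of half-open cubes of side $R$. The blocks are the cubes that meet $\Lambda$, and two blocks are adjacent if their closures meet. Let $S_x$ consist of the block containing $x$. Put $Q_B=\sum_{x\in B}q_x$, and call $B$ bad if $q$ is not identically zero on it. This is a block structure with $z=3^d-1$ and $b\le C_dR^d$.

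Write $u$ and $v-u$ as sums of positive rank-one matrices. For any $\zeta\in\mathbb R^\Lambda$, Lemma 4.2 gives

$$
T+\tfrac12(\hat q-\zeta)^\top u(\hat q-\zeta)+\tfrac12\hat q^\top(v-u)\hat q\ge E_*,
$$

that is,

$$
H\ge E_*+\zeta^\top u\,\hat q-\tfrac12\zeta^\top u\zeta . \tag{4.4}
$$

Let $\xi$ be a unit vector supported on $\mathcal A_Y$ and definite on $X_Y$. Let $\zeta$ be its charge pattern on $X_Y$, extended by zero. Every site outside $X_Y$ within distance $R$ of $X_Y$ is neutral in $\xi$. Hence $(\zeta^\top u\hat q)\xi=(\zeta^\top u\zeta)\xi$. For $0<\theta<1$, (4.4) yields

$$
\langle\xi,H\xi\rangle-E_*\ \ge\ \tfrac12\zeta^\top u\zeta\ \ge\ \frac{\theta\kappa}2\chi_Y+\frac{1-\theta}2\Delta_{\rm sce}(u)\,|Q_Y| .
$$

This is the local cost condition. Choose $\theta=2A(z,\frac12)b\varepsilon/\kappa$. Theorem 3.1 gives the lower bound in (4.2) and the exponential decay.

For the upper bound, let $\zeta$ attain $\Delta_{\rm sce}(v)$, with $Q=\sum_x\zeta_x>0$, and let $X$ be its support. Then $\kappa|X|\le\zeta^\top v\zeta=Q\Delta_{\rm sce}(v)$. Let $H^\circ$ be the Hamiltonian (4.1) on $\Lambda\setminus X$, and let $E^\circ$ be its lowest eigenvalue on Fock space. For fixed occupations in $X$, the operator $H-T_X$ has the form considered in Lemma 4.2 for $H^\circ$. Therefore

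$$
E_*\ge E^\circ-2\varepsilon|X|.
$$

The normalized projection onto the ground space of $H^\circ$ has $\langle\hat q_x\rangle=0$ by symmetry. Its product with a basis state of charges $\zeta$ on $X$ has mean total charge $Q$ and energy $E^\circ+\frac12\zeta^\top v\zeta$. Since $H\ge E_*+\frac\Delta2\sum_x\hat q_x$, we obtain

$$
\Delta\,Q\le\zeta^\top v\zeta+4\varepsilon|X|\le(1+4\varepsilon/\kappa)\,\Delta_{\rm sce}(v)\,Q .\qquad∎
$$

### 4.2. The unscreened Coulomb interaction

Let $\Lambda\subset\mathbb R^3$ be as above, and take

$$
v_{xx}=U,\qquad v_{xy}=\frac1{|x-y|}\quad(x\ne y). \tag{4.5}
$$

Planar and linear arrangements are included. The matrix (4.5) always satisfies $v\succeq(U-2)I$. To see this, spread each charge over a sphere of radius $\frac12$, and use Newton's theorem and the positivity of the Coulomb kernel.

**Theorem 4.3.** *Let $v$ be given by (4.5), with $v\succeq\kappa I$ for some $\kappa>0$. Let $t$ be real and bipartite, with range $R_0$. There are $\varepsilon_0,C>0$, depending only on $U,\kappa,R_0$, such that*

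$$
|\Delta-\Delta_{\rm sce}(v)|\le C\varepsilon^{1/4}\qquad\text{for }\varepsilon\le\varepsilon_0 .
$$

*Proof.* We use the Graf–Schenker inequality [10], in the form stated in [13]. Fix a tetrahedron $\triangle$ of diameter one. Let $d\omega_\ell(D)$ be the invariant measure on rigid copies $D$ of $\ell\triangle$, normalized by $\int\mathbf 1_D(x)\,d\omega_\ell(D)=1$. The inequality says that there is a constant $C_0$ such that, for all $\ell>0$, all finite sets of points and all real charges,

$$
\sum_{x\ne y}\frac{q_xq_y}{|x-y|}\ \ge\ \int\sum_{\substack{x\ne y\\x,y\in D}}\frac{q_xq_y}{|x-y|}\,d\omega_\ell(D)-\frac{C_0}\ell\sum_xq_x^2 .
$$

Define a symmetric matrix $\tilde v$ by

$$
q^\top\tilde vq=\int(q\mathbf 1_D)^\top v\,(q\mathbf 1_D)\,d\omega_\ell(D).
$$

It has range $\ell$, and it satisfies $\tilde v\succeq\kappa I$ and $v\succeq\tilde v-(C_0/\ell)I$. For $q\in\{-1,0,1\}^\Lambda$,

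$$
q^\top\tilde vq\ge\Delta_{\rm sce}(v)\int\Big|\sum_{x\in D}q_x\Big|\,d\omega_\ell(D)\ge\Delta_{\rm sce}(v)\Big|\sum_xq_x\Big| .
$$

Thus $\Delta_{\rm sce}(\tilde v)\ge\Delta_{\rm sce}(v)$.

For $\ell\ge\max\{1,R_0,2C_0/\kappa\}$, the matrix $u=(1-\frac{C_0}{\kappa\ell})\tilde v$ satisfies $v\succeq u\succeq\frac\kappa2I$. Take $\ell=\varepsilon^{-1/4}$. For small $\varepsilon$, Theorem 4.1 gives

$$
\Big(1-\frac{2C\varepsilon^{1/4}}\kappa\Big)\Big(1-\frac{C_0\varepsilon^{1/4}}{\kappa}\Big)\Delta_{\rm sce}(v)\le\Delta\le\Big(1+\frac{4\varepsilon}\kappa\Big)\Delta_{\rm sce}(v).
$$

Finally, $\Delta_{\rm sce}(v)\le U$. ∎

### 4.3. The role of particle-hole symmetry

For interactions of arbitrary range, the symmetry of (4.1) cannot simply be dropped.

**Proposition 4.4.** *Fix $0<\varepsilon<\frac12$ and $w_0>0$. There is a sequence of Hamiltonians (4.1), with hopping of range one and an added potential $\sum_xw_x\hat q_x$ satisfying $|w_x|\le w_0$, such that $\|v-I\|\to0$ and $\limsup\Delta\le0$.*

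*Proof.* Consider two sites $x,y$ with hopping $\varepsilon$, interaction matrix $I$ and potential $w\hat q_x$. Near $w=0$, the lowest eigenvalue $\mathcal E(w)$ on Fock space is simple and analytic, and its eigenvector has two electrons. At $w=0$ this vector is not an eigenvector of $\hat q_x$, so $\mathcal E''(0)<0$. Fix a small $w\in(0,w_0)$ with $P:=\mathcal E'(w)\ne0$.

Take $M$ such pairs $(x_j,y_j)$, and two further sites $1,2$ without hopping. Define $v$ by

$$
q^\top vq=|q|^2+\frac{q_1-q_2}{MP}\sum_{j=1}^Mq_{x_j}.
$$

Then $\|v-I\|=O(M^{-1/2})$. The charges $q_1,q_2$ are conserved. For large $M$, the lowest state with given $q_1,q_2$ has neutral pairs and energy

$$
\frac{q_1^2+q_2^2}2+M\mathcal E\Big(w+\frac{q_1-q_2}{2MP}\Big)=M\mathcal E(w)+\frac{q_1^2+q_1}2+\frac{q_2^2-q_2}2+O(M^{-1}).
$$

Up to $O(M^{-1})$, the minimum is attained at each of $(0,0)$, $(0,1)$ and $(-1,0)$. Hence $E(N_0\pm1)-E(N_0)=O(M^{-1})$. ∎

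## 5. General fillings

### 5.1. Periodic minimizers

We now work on $\mathbb Z^d$ with $d\ge2$. The matrices $t$ and $v$ are translation invariant and have finite range. The hopping may be complex and need not be bipartite. The formal classical energy is

$$
\tfrac12\sum_{x,y}v_{xy}n_xn_y+w\sum_xn_x .
$$

The constant $w$ does not affect $\Delta$, and may be chosen freely.

Let $p:\mathbb Z^d\to\{0,1,2\}$ be periodic, with mean $\nu\in(0,2)$, and let $\mathcal P$ be the set of its translates. Fix an integer $R$ such that $p$ is $R\mathbb Z^d$-periodic and $t,v$ have range $R$. A configuration $n$ on $\mathbb Z^d$ is *local* if it differs from some $p'\in\mathcal P$ at finitely many sites. We write $V(n)$ and $Q(n)$ for its energy and particle number relative to $p'$.

Partition $\mathbb Z^d$ by a grid of cubic blocks of side $R$. Two blocks *touch* if their indices are at $\ell^\infty$-distance one. We identify a set of blocks $Y$ with the set of its sites, and write $\widehat Y$ for its union with all touching blocks. A block $B$ is *good*, with *label* $p'\in\mathcal P$, if $n=p'$ on $\widehat B$. Otherwise it is bad. Touching good blocks have the same label.

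We assume the Peierls condition: for some $\kappa>0$ and every local $n$,

$$
V(n)\ge\kappa\,\#\{\text{bad blocks of }n\}. \tag{5.1}
$$

This is a condition on the SCE problem alone. Put

$$
m_\pm^\infty=\inf_{\pm Q(n)>0}\frac{V(n)}{|Q(n)|},\qquad\Delta^\infty_{\rm sce}=m_+^\infty+m_-^\infty .
$$

Each block contains at most $2R^d$ electrons, and a good block contains exactly $\nu R^d$. Hence $m^\infty_\pm\ge\kappa/(2R^d)$.

Let $\Lambda$ be a cube made of blocks. Extend each configuration on $\Lambda$ by $p$ outside $\Lambda$, restrict the hopping to $\Lambda$, and set $H=T+V(\hat n)$ and $N_0=\nu|\Lambda|$. By its definition, $\Delta_{\rm sce}^\infty$ is the limit of $\Delta_{\rm sce}$ as $\Lambda$ grows.

**Theorem 5.1.** *Assume (5.1). There are $C,c>0$, depending only on $d$, such that the following statements hold when $CR^d\varepsilon<\kappa$.*

1. *For every $\Lambda$, we have $\Delta\ge(1-CR^d\varepsilon/\kappa)\,\Delta^\infty_{\rm sce}$. Every ground state has $N_0$ electrons and satisfies $|\langle a^\dagger_{x\sigma}a_{y\sigma'}\rangle|\le Ce^{-c|x-y|/R}$.*
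2. *The probability that $n_x\ne p_x$ tends to zero as $\varepsilon\to0$, uniformly in $\Lambda$, in $x$ and in the ground state.*
3. *$\Delta\to\Delta^\infty_{\rm sce}$ as $\varepsilon\to0$ and $|\Lambda|\to\infty$, with no relation required between the two limits.*

By part 2, for small $\varepsilon$ the distinct translates of $p$, used as boundary conditions, give distinct charge-ordered ground states in infinite volume.

### 5.2. Removing contours

Define

$$
Q_B(n)=\sum_{x\in B}n_x-\nu R^d,\qquad V_B(n)=\sum_{x\in B}\Big(\tfrac12\sum_yv_{xy}n_xn_y+wn_x\Big)-c_0,
$$

where $c_0$ makes $V_B$ vanish on good blocks. By periodicity, one constant works for all labels. Both functions depend only on $n|_{\widehat B}$. For local configurations, $V=\sum_BV_B$ and $Q=\sum_BQ_B$.

A *contour* of $n$ is a component $\gamma$ of its bad blocks under touching, together with the restriction $n|_{\widehat\gamma}$. Let $|\gamma|$ be its number of blocks, and let $V(\gamma)$ and $Q(\gamma)$ be the sums of $V_B$ and $Q_B$ over them.

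The complement of $\gamma$ has one unbounded component $D_0$ and some bounded components $D_1,\dots,D_k$. Let $\partial_i$ be the set of blocks of $D_i$ that touch $\gamma$. We use the standard fact that, for a finite connected set $\gamma$, each $\partial_i$ is connected under touching [25; 7, Chapter 7]. The blocks of $\partial_i$ are good, so they share a label $p^i$, which is determined by the contour. Thus

$$
n=p^i\quad\text{on }\widehat{\partial_i}. \tag{5.2}
$$

Consider the configuration equal to $n$ on $\gamma$ and to $p^i$ on each $D_i$. It is local, it agrees with $n$ on $\widehat\gamma$, and its bad blocks are exactly those of $\gamma$. Therefore

$$
V(\gamma)\ge\kappa|\gamma|,\qquad V(\gamma)\ge\mu Q(\gamma)\quad\text{for }\mu\in[-m_-^\infty,m_+^\infty]. \tag{5.3}
$$

**Lemma 5.2.** *Let $\Gamma$ be a set of contours. If a density matrix $\varrho$ is supported on configurations that have all these contours, then*

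$$
\operatorname{Tr}\varrho H\ge E_*+\sum_{\gamma\in\Gamma}V(\gamma).
$$

*Proof.* We use induction on $|\Gamma|$, the empty case being trivial. Choose $\gamma\in\Gamma$ of smallest $\ell^\infty$-diameter. A contour in a bounded component of its complement would have smaller diameter, so all other members of $\Gamma$ lie in $D_0$.

All bad blocks lie in the cube $\widehat\Lambda$, whose complement is connected. Hence $D_i\subset\Lambda$ for $i\ge1$, and every block of $\gamma$ outside $\Lambda$ touches $D_0$.

*The new configuration.* Put $O_i=(D_i\setminus\partial_i)\cap\Lambda$ and $O=\bigcup_iO_i=\Lambda\setminus\widehat\gamma$. Choose $h_i\in\{0,\dots,R-1\}^d$ with $p^i(x)=p^0(x+h_i)$ for all $x$, taking $h_0=0$. Every block touching $D_i\setminus\partial_i$ belongs to $D_i$, so $O_i+h_i\subset D_i\cap\Lambda$. Thus

$$
\iota(x)=x+h_i\qquad(x\in O_i)
$$

defines an injection of $O$ into $\Lambda$. Different sets $D_i$ are at distance greater than $R$. Consequently $\iota$ preserves all hopping amplitudes between sites of $O$.

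Given $n$ in the support of $\varrho$, define $n'$ by $n'=n$ on $D_0$, by $n'(\iota x)=n(x)$ for $x\in O$, and by $n'=p^0$ elsewhere. By (5.2), $n'=n$ on $\widehat{D_0}$. So $n'$ satisfies the boundary condition and has all the contours in $\Gamma\setminus\{\gamma\}$. Also, $n'=p^0$ on $\Lambda\setminus\iota(O)$.

*Its classical energy.* Let $n^i$ equal $n$ on $D_i$ and $p^i$ elsewhere. By (5.2), $V_B(n^i)=V_B(n)$ for $B$ in $D_i$, and $V_B(n^i)=0$ for all other blocks. Hence

$$
V(n)=V(\gamma)+\sum_{i\ge0}V(n^i).
$$

The configuration $n'$ is obtained from $n^0$ by adding the translates by $h_i$ of $n^i-p^i$, for $i\ge1$. These perturbations lie in different sets $D_i$, and within distance $R$ of them $n^0$ equals $p^0$. Translation invariance gives $V(n')=\sum_{i\ge0}V(n^i)=V(n)-V(\gamma)$.

*The new quantum state.* Take the reduced state of $\varrho$ on $O$ and transport it by $a_{x\sigma}\mapsto a_{\iota(x)\sigma}$. Let $\varrho'$ be its product with a basis state of occupations $p^0$ on $\Lambda\setminus\iota(O)$. The law of the occupations in $\varrho'$ is the image of their law in $\varrho$ under $n\mapsto n'$.

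The hopping inside $O$ in the state $\varrho$ has the same expectation as the hopping inside $\iota(O)$ in $\varrho'$. All other hopping terms have expectation zero, because $\varrho$ is definite on $\Lambda\setminus O$ and $\varrho'$ is definite on $\Lambda\setminus\iota(O)$. Therefore

$$
\operatorname{Tr}\varrho'H=\operatorname{Tr}\varrho H-V(\gamma),
$$

and the induction hypothesis applies to $\varrho'$. ∎

The interior of a contour is moved together with its spin state. This is why no information about magnetic order is needed.

### 5.3. Proof of Theorem 5.1

Let $\mathcal B$ be the set of blocks in $\widehat\Lambda$. Two blocks are adjacent in $\mathcal B$ if their indices are at $\ell^\infty$-distance at most three. With $S_x=\{B:x\in\widehat B\}$ we obtain a block structure with $z=7^d-1$ and $b=(3R)^d$. Here $X_Y=\widehat Y\cap\Lambda$.

If a unit vector $\xi$ is supported on $\mathcal A_Y$ and definite on $X_Y$, then the bad blocks in $Y$ form a fixed set of whole contours. Lemma 5.2 and (5.3) give the local cost condition with

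$$
g=\theta\kappa,\qquad m_\pm=(1-\theta)m_\pm^\infty,
$$

for every $\theta\in(0,1)$. Part 1 follows from Theorem 3.1 with $\theta=A(z,\frac12)b\varepsilon/\kappa$.

For part 2, let $B$ be the block containing $x$. Suppose that $B$ lies in the unbounded component of the complement of every contour. Take a path of touching blocks from $B$ to the outside of $\widehat\Lambda$. Whenever it meets a contour, replace the portion from its first to its last visit by a path in the connected set $\partial_0$ of that contour. This produces a path of good blocks. So $B$ has label $p$, and $n_x=p_x$.

Thus, if $n_x\ne p_x$, some contour $\gamma$ contains or surrounds $B$. Then $B$ lies in the bounding box of $\gamma$, so every $B'\in\gamma$ satisfies $|\gamma|\ge1+|B'-B|_\infty$, with distance measured between block indices. Fix $\delta\le\frac12$ and take $\theta=\frac12$. For sufficiently small $\varepsilon$, Theorem 3.1 bounds the probability that $n_x\ne p_x$ by

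$$
\sum_{B'}2\delta^{1+|B'-B|_\infty}\le C_d\,\delta .
$$

For part 3, only an upper bound is needed. Fix a finite perturbation $n^*$ of $p$ with $Q(n^*)>0$. Let $X$ be a finite set containing the $R$-neighborhood of the sites where $n^*\ne p$. For large $\Lambda$ we may translate by a period so that $X\subset\Lambda$.

Let $\psi$ be a normalized ground state, decomposed according to the occupations in $X$. By (2.1),

$$
\sum_\zeta\langle\psi_\zeta,(H-E_*)\psi_\zeta\rangle\le2\varepsilon|X|,
$$

and every term is nonnegative. By part 2, for small $\varepsilon$ the component with $\zeta=p|_X$ has squared norm at least $\frac12$. After normalization, its energy is at most $E_*+4\varepsilon|X|$.

Trace out $X$ and insert a basis state with occupations $n^*|_X$. This leaves the kinetic energy unchanged, adds $V(n^*)$ to the potential energy, and adds $Q(n^*)$ electrons. Hence

$$
\mu_+\le\frac{V(n^*)+4\varepsilon|X|}{Q(n^*)} .
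$$

Taking the limit and then the infimum over $n^*$ gives $\limsup\mu_+\le m_+^\infty$. The same argument gives $\limsup(-\mu_-)\le m_-^\infty$. ∎

## 6. Hubbard-type models

Consider the extended Hubbard interaction

$$
\frac U2\sum_xn_x(n_x-1)+V_1\sum_{\langle xy\rangle}n_xn_y,\qquad U,V_1>0,
$$

with any translation-invariant hopping of a fixed finite range. On the square lattice, this is the interaction of the spinful model in [15]. We regard the triangular lattice as $\mathbb Z^2$ with one family of diagonals added.

**Corollary 6.1.** *Theorem 5.1 applies in the following cases:*

| Lattice | Electrons per site | Pattern $p$ | $\Delta^\infty_{\rm sce}$ |
|---|---|---|---|
| $\mathbb Z^d$, $d\ge2$ | $1/2$ | one of two sublattices singly occupied | $\min\{U,2dV_1\}$ |
| triangular | $1/3$ | one of three sublattices singly occupied | $\min\{U,3V_1\}$ |

*Proof.* Call the edges of $\mathbb Z^d$, or the elementary triangles of the triangular lattice, *clusters*. Each site lies in $k_1$ clusters and each edge in $k_2$, where $(k_1,k_2)=(2d,1)$ or $(6,2)$. Let $m=\min\{U,k_1V_1/k_2\}$, and add $-\frac m2\sum_xn_x$ to the interaction.

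Distribute each term equally among the clusters that contain it. Every pair of electrons in a cluster contributes at least $m/k_1$ to that cluster. A cluster with $s$ electrons therefore has energy at least

$$
\frac m{k_1}\Big(\frac{s(s-1)}2-\frac s2\Big)=\frac m{2k_1}\big((s-1)^2-1\big),
$$

with equality at $s=1$. In each pattern, every cluster has one electron. So every local $n$ satisfies

$$
V(n)\ge\frac m{2k_1}\sum_{\text{clusters}}(s-1)^2\ge\frac m2|Q(n)| . \tag{6.1}
$$

If all clusters contained in $\widehat B$ have $s=1$, then $n$ agrees with a translate of $p$ on $\widehat B$. For edges this is immediate. For triangles, note that two triangles sharing an edge have equal occupations at their remaining vertices. Each cluster lies in at most $3^d$ sets $\widehat B$, so (6.1) implies (5.1).

Finally, removing one electron from $p$ costs $m/2$. Adding one at the cheapest site also costs $m/2$. Hence $m_\pm^\infty=m/2$. ∎

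## 7. Conclusion

We have shown that the derivative discontinuity of the second-quantized SCE functional is the strong-coupling limit of the exact charge gap, uniformly in the system size, for the unscreened Coulomb interaction at half filling and for a class of generalized Wigner crystals. Subtracting a positive semidefinite part of the interaction, which gives energy lower bounds in [15], also gives lower bounds on the quantum gap at half filling.

The two settings have different restrictions. The long-range result uses particle-hole symmetry, and Proposition 4.4 shows that some such hypothesis is needed for general positive definite interactions. The fractional-filling result uses finite range and minimizers that are translates of one another. Unscreened interactions at fractional filling, and minimizers with extensive charge degeneracy, are not covered. The constants and the exponent $1/4$ have not been optimized.
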